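# The Price of Hindsight in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Against an adaptive adversary, many bandit analyses bound only the *pseudo-regret*, which compares the learner with an action fixed before play. We determine what such a bound implies for the *regret*, which compares the learner with the best action in hindsight. Pseudo-regret $O(\sqrt T)$ always makes regret $O(T^{3/4})$ achievable, whatever the size of the action set. This cannot be improved: we construct a single bandit problem with minimax pseudo-regret $O(\sqrt T)$ and minimax regret $\Theta(T^{3/4})$. More generally, for pseudo-regret $dT^\alpha$ and sequential fat-shattering dimension $D$, the worst-case minimax regret is $\min\{T,\ dT^\alpha\min\{D,\sqrt T\}^{1-\alpha}\}$ up to logarithmic factors. Both upper bounds are black-box reductions. The dimension-dependent one performs model selection among copies of one learner and favors the copy whose realized run is better.

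## 1 INTRODUCTION

An adaptive adversary chooses losses after seeing the learner's earlier actions, so the identity of the best action depends on the learner's own randomness. This gives two performance measures. The pseudo-regret takes the expectation first and maximizes over comparators second. The regret maximizes first. Under full information their minimax values agree (Cesa-Bianchi and Lugosi, 2006, Chapter 4). Under bandit feedback, unbiased loss estimates naturally control the pseudo-regret, and a bound on it need not bound the regret of the same algorithm (Bubeck and Cesa-Bianchi, 2012).

The gap has been closed one problem at a time. Examples are multi-armed bandits (Auer et al., 2002), linear bandits (McMahan and Blum, 2004; Dani and Hayes, 2006; Bartlett et al., 2008; Lee et al., 2020; Zimmert and Lattimore, 2022; Mayo, 2026) and convex bandits (Bubeck et al., 2017; Bakhtiari et al., 2026). In each case both measures turned out to grow as $\sqrt T$, up to logarithms. Is this a general law? If not, how far apart can they be? We know of no earlier problem in which the two exponents differ, and of no general relation between them that is free of the size of the action set.

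We show that the law fails, for the following reason. Suppose that good play requires a secret, which can be read through any of many doors. Obtaining the key to a door takes about $K$ rounds. The adversary may lock doors, but an action is rewarded only under a pattern of locks that it has listed, and it can list $L$ patterns. If the comparator is fixed in advance, the adversary can rarely lock a randomly chosen door without also hurting the comparator. So one key suffices. If the comparator is chosen in hindsight, the adversary locks each door as soon as its key is issued and lists the patterns afterwards. The learner is then shut out for about $KL$ rounds.

Our upper bounds show that nothing worse can happen. Periodic restarts handle the dimension-free case. The dimension-dependent case builds on an observation of Pacchiano, Dann and Gentile (2024). In stochastic environments, they compete with the *realized* regret of each base learner, and they find that selecting among identical copies can beat the average copy, because individual runs vary. We turn this effect into an inequality that holds against adaptive adversaries: the gain from favoring the luckier of two copies pays for the variance of both. The resulting control holds from every internal state. We combine it with a covering argument that replaces the hindsight comparator by a few playable comparators, each determined by the past.

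## 2 SETUP AND NOTATION

A problem consists of a set of actions $\mathcal A$, a set of outcomes $\mathcal Z$, a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$ and a feedback rule. Actions, outcomes and observations range over countable sets.

In round $t$, the adversary picks $z_t$ and the learner simultaneously draws $a_t$. The learner then receives an observation whose law depends only on $(a_t,z_t)$. The observation includes a number $\hat\ell_t\in[0,1]$ with mean $\ell(a_t,z_t)$. We speak of a *bandit problem* when the observation is exactly $\ell(a_t,z_t)$. An *adaptive* adversary may randomize and sees all earlier actions and observations. An *oblivious* one fixes the outcomes in advance.

A *mixture* is a distribution over actions, and we extend $\ell$ linearly to distributions in both arguments. Let

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(\ell(a_t,z_t)-\ell(u,z_t)\big),\qquad \mathrm{Reg}_T=\sup_{u\in\mathcal A}\mathrm{Reg}_T(u).$$

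The regret is $\mathrm{Reg}_T$ and the pseudo-regret is $\sup_u\mathbb E\,\mathrm{Reg}_T(u)$. By linearity, a pseudo-regret bound also holds for fixed mixtures $u$.

**Base learners.** A base learner maps its history of actions and observations to a mixture. Every randomized learner has this form after conditioning on its history. Our only hypothesis is the following, with $d\ge1$ and $\alpha\in[1/2,1)$.

**Assumption 2.1.** For each $n\le T$ there is a base learner $\mathsf A_n$ whose pseudo-regret over $n$ rounds is at most $R(n)=dn^\alpha$ against every adaptive adversary.

To *train* a learner is to play an action drawn from it and pass it the observation. To *consult* a learner is to play an action drawn from the same distribution and leave its state unchanged.

### 2.1 Measuring Hindsight

We use the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari (2015).

**Definition 2.2 (dimension).** Let $\beta>0$. Consider a complete binary tree whose internal nodes carry labels $(z,s)\in\mathcal Z\times\mathbb R$. A set $\mathcal B\subseteq\mathcal A$ *shatters* the tree if every root-to-leaf path has some $u\in\mathcal B$ with $\ell(u,z)\le s$ at its left turns and $\ell(u,z)\ge s+\beta$ at its right turns. We write $\dim_\beta(\mathcal B)$ for the largest depth of a shattered tree, with $\dim_\beta(\varnothing)=-1$.

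### 2.2 Running Examples

**Finite action sets.** Here $\dim_\beta(\mathcal A)\le\log_2|\mathcal A|$ for every $\beta$.

**Caches.** An action is a set of at most $L$ items from an infinite universe, and it is rewarded when the requested item belongs to it. The dimension is at most $L$. The class has no finite uniform cover at scales below half the reward, so a union bound over a net of actions is unavailable.

## 3 FROM PSEUDO-REGRET TO REGRET

We give two reductions. Each draws one action from one base learner per round.

### 3.1 Hindsight Through Restarting

The first reduction sets $n=\lceil\sqrt T\rceil$ and starts a fresh copy of $\mathsf A_n$ every $n$ rounds.

**Theorem 3.1.** Under Assumption 2.1, against every adaptive adversary, the restarting algorithm has $\mathbb E\,\mathrm{Reg}_T\le5dT^{(1+\alpha)/2}$. With probability at least $1-\delta$,

$$\mathrm{Reg}_T\le 5dT^{(1+\alpha)/2}+2T^{3/4}\sqrt{\ln(1/\delta)}.$$

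The proof uses the assumption twice. The real copies compete with one mixture per block. An imaginary copy, which takes one step per block and is never seen by the adversary, supplies these mixtures and competes with the best action in hindsight.

### 3.2 Hindsight Through Balancing

The second reduction, Algorithm 1, has two layers. Each keeps a running estimate $G$ of the realized loss difference between two learners and gives spare rounds to the one that is ahead. Put

$$R_k=3R(4^k),\qquad \varepsilon_k=4kR_k/4^k,\qquad \Phi_k=14k^2R_k .$$

---

**Algorithm 1: Balancing realized runs**

$\mathsf{Ladder}_0$ plays a fixed action.

$\mathsf{Ladder}_k$ has parameters $n=4^k$ and $y=16R_k$. It holds a *main* copy of $\mathsf A_n$, a *backup* copy of $\mathsf{Ladder}_{k-1}$, and counters $G=j=0$. In each round it picks one row of the table.

| Probability | Play | $X$ |
|---|---|---|
| $1/2$ | train the backup | $-2\hat\ell$ |
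| $1/4$ | train the main copy | $4\hat\ell$ |
| $1/4$ | consult the backup with probability $G/y$, otherwise the main copy | $0$ |

It sets $G\leftarrow\max\{0,G+X\}$ and $j\leftarrow j+1$. If $G\ge y$ or $j=n$, it restarts the main copy and sets $G=j=0$.

$\mathsf{Twin}_k$ has parameter $y=3\Phi_k$. It holds two copies of $\mathsf{Ladder}_k$ and a counter $G=0$. In each round it picks one row of the table.

| Probability | Play | $X$ |
|---|---|---|
| $1/3$ | train copy 1 | $3\hat\ell$ |
| $1/3$ | train copy 2 | $-3\hat\ell$ |
| $1/3$ | consult copy 2 with probability $(1+G/y)/2$, otherwise copy 1 | $0$ |

It replaces $G$ by $G+X$, clipped to $[-y,y]$.

---

The ladder ensures that no internal state commits the learner to large future regret. The twin converts variability between runs into a gain.

**Theorem 3.2.** Suppose that Assumption 2.1 holds and $\dim_\beta(\mathcal A)\le D$. Let $\Lambda=(D+1)\ln(eT)+\ln(1/\delta)$. If $T\ge4\Lambda$, run $\mathsf{Twin}_k$ with $k=\lfloor\log_4(T/\Lambda)\rfloor$, and otherwise play arbitrarily. Against every adaptive adversary, with probability at least $1-\delta$,

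$$\mathrm{Reg}_T\le2\beta T+C\,d\,T^\alpha\Lambda^{1-\alpha}\ln^2(eT),$$

where $C$ is a universal constant.

The algorithm stores $O(\log T)$ base learners. The dimension enters only through the choice of $k$, and the cover used in the proof is never computed.

### 3.3 Matching Lower Bounds

**Theorem 3.3.** There is a universal $c>0$ for which the following statements hold.

(a) There is a bandit problem whose minimax pseudo-regret against adaptive adversaries is at most $4\sqrt n$ for every $n$, and whose minimax expected regret is at least $cT^{3/4}$ for every $T$.

(b) For all $d\ge1$, $\alpha\in[1/2,1)$, $\beta>0$ and integers $D,T\ge1$, there is a bandit problem that satisfies Assumption 2.1 at every horizon, has $\dim_\beta(\mathcal A)\le D$, and has minimax expected regret at horizon $T$ at least $cM$, where

$$M=\min\Big\{T,\ d\,T^\alpha\min\{D,\sqrt T\}^{1-\alpha}\Big\}.$$

Combining the three theorems with $\beta=T^{-1/2}$ and $\delta=1/T$ answers the question of Section 1.

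**Corollary 3.4.** Among problems that satisfy Assumption 2.1 and have $\dim_{1/\sqrt T}(\mathcal A)\le D$, the worst-case minimax expected regret lies between $cM$ and $C'M\ln^3(eT)$, for a universal $C'$. The logarithmic factor is not needed when $D\ge\sqrt T$.

The assumption cannot be weakened to oblivious adversaries.

**Proposition 3.5.** For all $T$ and $\beta>0$ there is a bandit problem with $\dim_\beta(\mathcal A)\le1$ whose minimax expected regret against oblivious adversaries is at most $2\sqrt n$ for every $n$, and whose minimax pseudo-regret against adaptive adversaries at horizon $T$ is at least $T/3$.

### 3.4 Discussion, Comparison to the Literature

One can read Corollary 3.4 as a statement about learning times. If average pseudo-regret $\varepsilon$ is guaranteed after $N$ rounds, then average regret $O(\varepsilon)$ takes about $N\min\{N,D\}$ rounds in the worst case. Hindsight can square the learning time, and it can do no more. The proof of Theorem 3.1 works for any function $R$, so sublinear pseudo-regret always makes sublinear regret achievable.

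The closest general result is due to Foster, Rakhlin, Sekhari and Sridharan (2022). They bound regret against adaptive adversaries through a convexified decision-estimation coefficient, and they show that this coefficient is also necessary for learners with controlled tails. Their upper bound depends on $\log|\mathcal A|$ and solves a minimax problem in each round. Our bounds apply to infinite action sets and need only a base learner. Theorem 3.3 also shows that a dimension factor between pseudo-regret and regret can be real. For linear and convex bandits, the specialized bounds cited in Section 1 remain sharper in the dimension.

Filmus, Hanneke, Mehalel and Moran (2024) separate oblivious from adaptive adversaries in realizable multiclass classification. Their gap is of the order of the number of labels, and it concerns mistake bounds under constraints on the whole sequence. Our adversary is unconstrained across rounds, and the gap is in the exponent of $T$.

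Several ingredients have earlier sources.

- Selecting among realized runs of identical copies comes from Pacchiano et al. (2024).
- Fresh copies at many time scales are used by Wei and Luo (2021).
- Our two-copy potential follows Burkholder's (1984) method for comparing a martingale with its sign transforms.
- Simulating one full-information step per block goes back at least to Awerbuch and Kleinberg (2008).
- Experts indexed by the rounds at which a dimension drops are due to Ben-David, Pál and Shalev-Shwartz (2009). Their predictions need not be playable. Our repair is related to the irreducible classes of Ghazi et al. (2021) and to the minimax argument of Hanneke, Livni and Moran (2021).
- Informative loss values appear in Amin, Kearns and Syed (2011). Invalidating whatever a randomized algorithm has just found is a familiar attack on dynamic algorithms (Beimel et al., 2022).

## 4 THE HARD INSTANCES

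Fix $\kappa\in(0,1/2]$ and a countable set of *levels* $J=(\gamma,K,L)$, where $\gamma\in(0,1/2]$ and $K\ge L\ge1$ are integers.

**Outcomes.** A *secret* $\theta$ is a finite sequence of positive integers. The *key* of door $i\in\mathbb N$ is $\theta_i$, with $\theta_i=1$ beyond the end of the sequence. An *item* is $e=(J,\theta,S)$, where $S\subset\mathbb N$ is a set of fewer than $L$ locked doors. An outcome is $z=(e,\omega)$, with a slot $\omega\in\{0,\dots,K-1\}$.

**Actions.** A *cache* $\mathcal C$ of level $(\gamma,K,L)$ is a nonempty set of at most $L$ items of that level, all with the same secret. An action consists of:

- a cache $\mathcal C$;
- a door $i$ and a list $\Gamma$ of at most $i$ candidate keys;
- an integer $b$, which is a guess of the slot;
- a rational $\eta$ with $0\le\eta<\min\{\gamma,\kappa\}$, where $\gamma$ belongs to the level of $\mathcal C$.

**Losses.** An action and an outcome produce a two-part message. The first part *delivers* $\theta_i$ if $b\equiv\omega$ modulo the outcome's $K$, and is blank otherwise. The second part is the item $e$ if $\theta_i\in\Gamma$ and $i\notin S$, and is blank otherwise. With a fixed injection $\mathrm{code}$ from messages into $[0,1]$, let

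$$\ell(a,z)=\tfrac12-\gamma\,\mathbf 1\{e\in\mathcal C\}+\eta\cdot\mathrm{code}(\text{message}).$$

The learner observes only this number. It is below $1/2$ exactly when $e\in\mathcal C$, so for $\eta>0$ it determines the message. The last term is nonnegative, so no comparator benefits from it. Appendix D analyzes these problems.

## 5 CONCLUSIONS

We determined, up to logarithmic factors, the regret that a polynomial pseudo-regret guarantee makes achievable against adaptive adversaries. The exponent $\alpha$ is preserved for classes of bounded dimension and becomes $(1+\alpha)/2$ in the worst case.

Our upper bounds allow noisy losses, while the hard instances rely on exact loss values. We do not know the worst-case exponent when the only feedback is a Bernoulli loss. It also remains open to remove the logarithms from Theorem 3.2 and to tune its algorithm without knowing $d$.

## References

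- Amin, Kearns, Syed (2011). Bandits, query learning, and the haystack dimension. COLT.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Bakhtiari, Jamieson, Lattimore, Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- Bartlett, Dani, Hayes, Kakade, Rakhlin, Tewari (2008). High-probability regret bounds for bandit online linear optimization. COLT.
- Beimel, Kaplan, Mansour, Nissim, Saranurak, Stemmer (2022). Dynamic algorithms against an adaptive adversary. STOC.
- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Bubeck, Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721.
- Bubeck, Lee, Eldan (2017). Kernel-based methods for bandit convex optimization. STOC.
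- Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.*
- Dani, Hayes (2006). Robbing the bandit. SODA.
- Filmus, Hanneke, Mehalel, Moran (2024). Bandit-feedback online multiclass classification: variants and tradeoffs. NeurIPS.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. NeurIPS.
- Ghazi, Golowich, Kumar, Manurangsi (2021). Sample-efficient proper PAC learning with approximate differential privacy. STOC.
- Hanneke, Livni, Moran (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT.
- Lee, Luo, Wei, Zhang (2020). Bias no more. NeurIPS.
- Mayo (2026). Curvature-matched exploration. arXiv:2611.37836.
- McMahan, Blum (2004). Online geometric optimization in the bandit setting against an adaptive adversary. COLT.
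- Pacchiano, Dann, Gentile (2024). Data-driven online model selection with regret guarantees. AISTATS. arXiv:2306.02869.
- Rakhlin, Sridharan, Tewari (2015). Online learning via sequential complexities. JMLR.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge. COLT.
- Zimmert, Lattimore (2022). Return of the bias. COLT.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## Appendix

## A ANALYSIS COMMON TO BOTH REDUCTIONS

**Lemma A.1 (imaginary copy).** For $n\le T$ there is a deterministic rule that maps distributions $\nu_1,\dots,\nu_{t-1}$ on $\mathcal Z$ to a mixture $q_t$, such that for all $\nu_1,\dots,\nu_n$ and all $u$,

$$\sum_{t=1}^n\big(\ell(q_t,\nu_t)-\ell(u,\nu_t)\big)\le R(n).$$

*Proof.* Run $\mathsf A_n$ on independent outcomes $z_t\sim\nu_t$, and let $q_t$ be the law of its $t$-th action. This law depends only on $\nu_1,\dots,\nu_{t-1}$. The action is independent of $z_t$, so the sum equals $\mathbb E\,\mathrm{Reg}_n(u)$. ∎

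**Lemma A.2 (approximate minimax).** For every bounded $g:\mathcal Z\to\mathbb R$ and $n\le T$, there are a mixture $q$ and outcomes $z_1,\dots,z_n$ such that

$$\sup_z\big(\ell(q,z)-g(z)\big)\le v+\frac{2R(n)}n,\qquad\text{where } v=\inf_{a\in\mathcal A}\frac1n\sum_{t=1}^n\big(\ell(a,z_t)-g(z_t)\big).$$

*Proof.* Run the rule of Lemma A.1 on point masses. Given $q_t$, choose $z_t$ so that $\ell(q_t,z_t)-g(z_t)$ is within $R(n)/n$ of $v_t=\sup_z(\ell(q_t,z)-g(z))$. By Lemma A.1, the average of the $v_t$ is at most $v+2R(n)/n$. Take the $q_t$ with the smallest $v_t$. ∎

## B PROOF FOR THE RESTARTING ALGORITHM

**Proof of Theorem 3.1.** There are $m=\lfloor T/n\rfloor$ full blocks and at most $n-1\le\sqrt T$ remaining rounds. Let $\nu_j$ be the empirical distribution of the outcomes in block $j$. Apply Lemma A.1 with horizon $m$ to obtain $q_1,\dots,q_m$, and put

$$Y_j=\sum_{t\in\text{block }j}\big(\ell(a_t,z_t)-\ell(q_j,z_t)\big).$$

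The lemma holds for every sequence of distributions and every $u$. Hence, on every trajectory,

$$\mathrm{Reg}_T\le\sum_{j=1}^mY_j+nR(m)+\sqrt T.$$

Given everything before block $j$, the mixture $q_j$ is fixed and a fresh copy of $\mathsf A_n$ faces an adaptive adversary. So $Y_j$ has conditional mean at most $R(n)$. Since $|Y_j|\le n$, the Azuma–Hoeffding inequality gives

$$\sum_jY_j\le mR(n)+n\sqrt{2m\ln(1/\delta)}$$

with probability at least $1-\delta$. Finally, $m\le\sqrt T$, $n\le2\sqrt T$ and $nm\le T$. Thus $mR(n)$ and $nR(m)$ are each at most $2dT^{(1+\alpha)/2}$, and $n\sqrt{2m}\le2T^{3/4}$. Both claims follow. ∎

## C PROOFS FOR THE BALANCING ALGORITHM

Fix a mixture $u$. For a learner in state $s$, let $r(s,z)=\mathbb E\,\ell(a,z)-\ell(u,z)$, where $a$ is drawn from the learner. In one-step statements, expectations are taken with $s$ and $z$ fixed, and $s'$ is the state after training.

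**Lemma C.1.** For $n\le T$ there is a function $U\ge0$ on the histories of $\mathsf A_n$, with $U(\varnothing)\le3R(n)$, such that

$$r(s,z)+\mathbb E\,U(s')\le U(s)$$

for all $z$ and all histories $s$ of length less than $n$.

*Proof.* Put $U=0$ on histories of length $n$, and define backwards

$$U(s)=\max\Big\{0,\ \sup_z\big(r(s,z)+\mathbb E\,U(s')\big)\Big\}.$$

Only the bound on $U(\varnothing)$ needs proof. Consider an adversary that picks near-maximizing outcomes, and let $\tau$ be the first time at which $U=0$. Then $\mathbb E\,\mathrm{Reg}_\tau(u)$ can be made arbitrarily close to $U(\varnothing)$. It therefore suffices to bound this expectation by $3R(n)$.

Apply Lemma A.2 with $g=\ell(u,\cdot)$. Let $\nu$ be the empirical distribution of the resulting outcomes, and let $h=2R(n)/n$. Since $u$ is a mixture of actions, $v\le0$. The lemma gives

$$\ell(q,z)\le\ell(u,z)+h\quad\text{for all }z,\qquad \ell(a,\nu)\ge\ell(u,\nu)+v\ge\ell(q,\nu)-h\quad\text{for all }a.$$

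Extend the adversary past $\tau$ by drawing outcomes independently from $\nu$. The two inequalities imply, in turn,

$$\mathbb E\,\mathrm{Reg}_\tau(u)\le\mathbb E\,\mathrm{Reg}_\tau(q)+h\,\mathbb E\tau\le\mathbb E\,\mathrm{Reg}_n(q)+hn\le3R(n).\qquad∎$$

**Definition C.2.** A learner is *$(\varepsilon,\Phi)$-recoverable* if, for every mixture $u$, there is a function $V$ from its states to $[0,\Phi]$ with

$$r(s,z)+\mathbb E\,V(s')\le V(s)+\varepsilon\qquad\text{for all }s,z.$$

**Lemma C.3.** If $k\ge1$ and $4^k\le T$, then $\mathsf{Ladder}_k$ is $(\varepsilon_k,\Phi_k)$-recoverable.

*Proof.* Suppose that the backup is $(\varepsilon,\Phi)$-recoverable with function $V$. Let $U$ be the function of Lemma C.1 for the main copy, so $U(\varnothing)\le R_k$. Write $r_m,r_b$ for the expected one-step regrets of the main copy and the backup, and $\Delta=r_m-r_b$. A superscript $+$ denotes a value after the round and before any restart.

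The sampling probabilities give $\mathbb EX=\Delta$, $\mathbb EX^2\le6$, and

$$\mathbb EV^+\le V+\frac{\varepsilon-r_b}2,\qquad\mathbb EU^+\le U-\frac{r_m}4,\qquad r=\frac{r_m+r_b}2-\frac{G\Delta}{4y},$$

where $r$ is the expected one-step regret of the ladder. Define

$$Q=\min\big\{4U,\ \ 2V+y+4-G+(n-j)\varepsilon\big\}.$$

Each argument of the minimum decreases in expectation by at least $r_m$. For the second argument this uses $G^+\ge G+X$. Hence $r_m+\mathbb EQ^+\le Q$. Also $Q,Q^+\ge0$, because $G^+<y+4$.

Our function for the ladder is

$$W=V+\frac Q2+\frac{G^2}{8y}+\frac{2R_kj}n .$$

Using $\mathbb E(G^+)^2\le G^2+2G\Delta+6$ and $R_k^2\ge n$, we get

$$r+\mathbb EW^+-W\le\frac\varepsilon2+\frac3{4y}+\frac{2R_k}n\le\frac\varepsilon2+\frac{3R_k}n .$$

A restart cannot increase $W$. Just before it, either $G^+\ge y$ or $j^+=n$, so $W^+\ge V^++2R_k$. Just after it, $W\le V^++2U(\varnothing)\le V^++2R_k$.

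Bounding $Q$ by its second argument gives $0\le W\le2\Phi+n\varepsilon/2+13R_k$. So the ladder is

$$\Big(\frac\varepsilon2+\frac{3R_k}n,\ \ 2\Phi+\frac{n\varepsilon}2+13R_k\Big)\text{-recoverable}.$$

Since $\mathsf{Ladder}_0$ is $(1,0)$-recoverable and $R_1\ge6$, the claim holds for $k=1$. For $k\ge2$, the inequality $R_k\ge2R_{k-1}$ gives $\varepsilon_{k-1}/2\le4(k-1)R_k/n$ and $2\Phi_{k-1}\le14(k-1)^2R_k$. The two parameters are then at most $(4k-1)R_k/n\le\varepsilon_k$ and $(14(k-1)^2+4k+9)R_k\le\Phi_k$. ∎

The next lemma is where variability between runs is used.

**Lemma C.4 (two-copy inequality).** Let $k\ge1$, $4^k\le T$, $y=3\Phi_k$ and $\lambda=1/(96y)$. For every mixture $u$ there is a function $\Psi_u$ on the states of $\mathsf{Twin}_k$, with values in an interval of length $2y$, such that for all $s,z$,

$$\mathbb E\exp\Big(\lambda\big[\ell(a,z)-\ell(u,z)+\Psi_u(s')-\Psi_u(s)\big]\Big)\le\exp\big(\lambda(\varepsilon_k+1/y)\big).$$

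*Proof.* Let $P_i\in[0,y]$ be three times the function of Definition C.2, evaluated at the state of copy $i$. Put

$$H=G+P_1-P_2,\qquad\Psi_u=\frac{P_1+P_2}2+\frac{G^2}{12y}-\frac{H^2}{24y}.$$

Then $|H|\le2y$ and $-y/6\le\Psi_u\le13y/12$. The derivative of $\Psi_u$ in $G$ is $(G-P_1+P_2)/(12y)$. It is nonnegative for $G\ge y$ and nonpositive for $G\le-y$. So clipping $G$ cannot increase $\Psi_u$.

Let $w_i$ be the increment of $P_i$, and let $\zeta=X+w_1-w_2$ and $\xi=\ell(a,z)-\ell(u,z)$. The bracket in the statement is at most

$$Z=\xi+\frac{w_1+w_2}2+\frac{(2G+X)X}{12y}-\frac{(2H+\zeta)\zeta}{24y}.$$

*The mean of $Z$.* Let $r_i$ be the expected one-step regret of copy $i$. Each copy is trained with probability $1/3$, so Lemma C.3 gives $\sigma_i:=\varepsilon_k-r_i-\mathbb Ew_i\ge0$. Moreover,

$$\mathbb EX=r_1-r_2,\qquad\mathbb EX^2\le6,\qquad\mathbb E\zeta=\sigma_2-\sigma_1,\qquad\mathbb E\xi=\frac{r_1+r_2}2-\frac{G(r_1-r_2)}{6y}.$$

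Substituting, and using $|H|\le2y$,

$$\mathbb EZ\le\varepsilon_k+\frac1{2y}-\Big(\frac12-\frac16\Big)(\sigma_1+\sigma_2)-\frac{\mathbb E\zeta^2}{24y}.$$

At most one copy is trained in a round. Hence $w:=|w_1|+|w_2|$ equals $|w_1-w_2|=|\zeta-X|$ and is at most $y$. It follows that $\mathbb Ew^2\le2\mathbb E\zeta^2+12$, and therefore

$$\mathbb EZ\le\varepsilon_k+\frac3{4y}-\frac{\mathbb Ew^2}{48y}.\tag{1}$$

*The size of $Z$.* Since $|X|\le3\le y$, we have $|2G+X|\le3y$. Both $|H|\le2y$ and $|H+\zeta|\le2y+3$ hold, so $|2H+\zeta|\le5y$. Thus

$$|Z|\le1+\frac w2+\frac34+\frac5{24}(3+w)\le3+w .$$

In particular $|\lambda Z|\le1$ and $\mathbb EZ^2\le18+2\mathbb Ew^2$. By $e^x\le1+x+x^2$ for $|x|\le1$ and by (1),

$$\mathbb Ee^{\lambda Z}\le1+\lambda\Big(\varepsilon_k+\frac3{4y}-\frac{\mathbb Ew^2}{48y}+\frac{18+2\mathbb Ew^2}{96y}\Big)\le1+\lambda\Big(\varepsilon_k+\frac1y\Big).\qquad∎$$

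An *expert* is a rule that recommends a mixture $q_t$ as a function of $z_1,\dots,z_{t-1}$. The learner does not see the outcomes and cannot evaluate the experts. They appear only in the analysis.

**Lemma C.5 (playable cover).** If $\dim_\beta(\mathcal A)\le D$, there is a family of at most $T^{D+1}$ experts with two properties. On every outcome sequence, each expert's recommendations form at most $D+2$ constant stretches. For every outcome sequence and every $u\in\mathcal A$, some expert satisfies

$$\sum_{t=1}^T\big(\ell(q_t,z_t)-\ell(u,z_t)\big)\le2\beta T+2R(T)+D.$$

*Proof.* For nonempty $\mathcal B\subseteq\mathcal A$, let $g_{\mathcal B}(z)$ be the largest $s\in\{0,\beta,2\beta,\dots\}$ such that $\{u\in\mathcal B:\ell(u,z)\ge s\}$ has the same dimension as $\mathcal B$. Define

$$\mathcal B_z^+=\{u\in\mathcal B:\ell(u,z)\ge g_{\mathcal B}(z)+\beta\},\qquad\mathcal B_z^-=\{u\in\mathcal B:\ell(u,z)\le g_{\mathcal B}(z)-\beta\}.$$

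Both sets have smaller dimension than $\mathcal B$. For $\mathcal B_z^+$ this is the maximality of $g_{\mathcal B}(z)$. If it failed for $\mathcal B_z^-$, then $\mathcal B$ would shatter a deeper tree with root $(z,g_{\mathcal B}(z)-\beta)$.

Apply Lemma A.2 to $g_{\mathcal B}$ with $n=T$. This gives a mixture $q_{\mathcal B}$, outcomes $z^{\mathcal B}_1,\dots,z^{\mathcal B}_T$ and a value $v$. If $v\ge\beta$, we say that $\mathcal B$ *splits*. In that case every $u\in\mathcal B$ lies in $\mathcal B^+_z$ for one of these $T$ outcomes. If $\mathcal B$ does not split, then

$$\ell(q_{\mathcal B},z)\le g_{\mathcal B}(z)+\beta+2R(T)/T\qquad\text{for all }z.\tag{2}$$

An expert is indexed by a string in $\{1,\dots,T\}^{D+1}$. It starts with $\mathcal B=\mathcal A$ and, while $\mathcal B$ is nonempty, reads its next symbol $j$.

- If $\mathcal B$ splits, the expert replaces $\mathcal B$ by $\mathcal B^+_z$ with $z=z_j^{\mathcal B}$. This uses no rounds.
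- Otherwise it recommends $q_{\mathcal B}$ in every round up to $j$ that it has not yet served. It then replaces $\mathcal B$ by $\mathcal B^-_{z_j}$, where $z_j$ is the actual outcome of round $j$.

Each symbol lowers the dimension, so $\mathcal B$ is empty after at most $D+1$ symbols. The expert then recommends a fixed action. This proves the first property.

For the second, choose the symbols so that $u$ stays in $\mathcal B$ until all rounds are served. This is possible whenever $\mathcal B$ splits. Otherwise, let $j$ be the first unserved round with $u\in\mathcal B^-_{z_j}$, and call that round exceptional. If there is no such round, take $j=T$, which serves all remaining rounds.

A set containing $u$ has nonnegative dimension, so there are at most $D$ exceptional rounds. Each costs at most $1$. In every other round $g_{\mathcal B}(z_t)<\ell(u,z_t)+\beta$, and (2) completes the proof. ∎

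**Proof of Theorem 3.2.** If $T<4\Lambda$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise, fix an expert from Lemma C.5 and let $s_t$ be the state of $\mathsf{Twin}_k$ before round $t$. The recommendation $q_t$ is determined by the past. Applying Lemma C.4 with $u=q_t$ in each round gives

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^T\big[\ell(a_t,z_t)-\ell(q_t,z_t)+\Psi_{q_t}(s_{t+1})-\Psi_{q_t}(s_t)-\varepsilon_k-1/y\big]\Big)\le1 .$$

On each constant stretch, the $\Psi$ terms telescope to at least $-2y$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every expert satisfies

$$\sum_{t=1}^T\big(\ell(a_t,z_t)-\ell(q_t,z_t)\big)\le T\Big(\varepsilon_k+\frac1y\Big)+2y(D+2)+96y\ln\frac{T^{D+1}}\delta\le T\Big(\varepsilon_k+\frac1y\Big)+100y\Lambda .$$

We have $T/4^k\le4\Lambda$, $y=42k^2R_k$ and $1/y\le R_k/4^k$. So the right side is $O(k^2R_k\Lambda)$, where $R_k\le3d(T/\Lambda)^\alpha$ and $k\le\ln T$.

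Lemma C.5 transfers this bound to all $u\in\mathcal A$ at once, at an added cost of $2\beta T+2R(T)+D$. Both $R(T)$ and $D$ are at most $dT^\alpha\Lambda^{1-\alpha}$. ∎

## D PROOFS FOR THE HARD INSTANCES

**Lemma D.1.** Suppose that $\rho=\sup\gamma\sqrt K$, taken over the levels, is finite. For every $n$, some learner has pseudo-regret at most $4\rho\sqrt n$ against every adaptive adversary.

*Proof.* Represent a cache of level $(\gamma,K,L)$ by the vector $x_{\mathcal C}=\gamma\mathbf 1_{\mathcal C}$ in the Hilbert space of square-summable functions on items. Its norm is at most $\gamma\sqrt L\le\rho$. So the closed convex hull of these vectors has diameter at most $2\rho$. On this set, projected online gradient ascent with step $2\rho/\sqrt n$ has regret at most $2\rho\sqrt n$ on every sequence of at most $n$ linear gains of unit norm (Zinkevich, 2003).

Let $\chi=\rho/3$. The learner draws one door $i$ uniformly from $\lceil n^3/\chi\rceil$ integers larger than $n$ and keeps it throughout. In each round it:

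- lists in $\Gamma$ all keys delivered so far;
- draws $b$ uniformly from $\{1,\dots,n!\}$;
- draws a cache from a finitely supported distribution whose mean is within $\chi/n$ of the current gradient iterate $x_t$;
- uses an admissible $\eta\in(0,\chi/n]$.

Call a round *open* if the message contains the item $e_t$, and *closed* otherwise. In open rounds the learner takes a gradient step for the gain $x\mapsto x(e_t)$.

Fix a comparator with cache $\mathcal C^*$, level $(\gamma,K,L)$ and secret $\theta^*$. Its loss is at least $1/2-x_{\mathcal C^*}(e_t)$. If $K>n$, the regret against it is at most $\gamma n+\chi\le\rho\sqrt n+\chi$.

Suppose that $K\le n$, and let $N$ count the closed rounds with $e_t\in\mathcal C^*$. The $\eta$ terms and the approximation of $x_t$ cost at most $\chi$ each. Since $x_t\ge0$,

$$\mathbb E\,\mathrm{Reg}_n(u)\le2\chi+2\rho\sqrt n+\gamma\,\mathbb EN.$$

The items of $\mathcal C^*$ lock at most $L^2\le n^2$ doors in total. Because $\mathcal C^*$ is fixed before play, $i$ is among them with probability at most $\chi/n$. This event contributes at most $\chi$ to $\gamma\,\mathbb EN$.

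Outside this event, a round counted by $N$ has $\theta_i^*\notin\Gamma$. Such a round delivers $\theta_i^*$ with conditional probability $1/K$, since $K$ divides $n!$. After that delivery no further round is counted. So this case contributes at most $\gamma K\le\rho\sqrt n$. The total is at most $3\rho\sqrt n+3\chi\le4\rho\sqrt n$. ∎

**Lemma D.2.** Suppose that some level $J=(\gamma,K,L)$ has $KL\ge20T$. For every learner there is an adaptive adversary with $\mathbb E\,\mathrm{Reg}_T\ge0.7\gamma T$.

*Proof.* Independently draw keys $\theta_i$ uniformly from $\{1,\dots,20Ti\}$ for all $i\in\mathbb N$, and uniform slots $\omega_1,\dots,\omega_T$.

First consider an auxiliary game. In it, the learner is shown $1/2+\eta\cdot\mathrm{code}(\text{message})$, where the first part of the message follows the usual rule and the second part is always blank. Let $S_t$ be the set of doors whose keys were delivered before round $t$. Each of the following events has probability at most $1/20$.

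1. At least $L$ deliveries occur. Their expected number is $T/K$, so Markov's inequality applies.
2. In some round, $i_t\notin S_t$ and $\theta_{i_t}\in\Gamma_t$. Given the learner's history and current action, an undelivered key is still uniform. So each round contributes probability at most $i_t/(20Ti_t)$.
3. Some action uses a door $i\ge m$, or a cache whose secret has length at least $m$. The auxiliary game does not depend on $m$, so we can choose $m$ large enough.

The real adversary uses the secret $\theta=(\theta_1,\dots,\theta_m)$ and defines $S_t$ in the same way. It plays $z_t=((J,\theta,S_t),\omega_t)$ while $|S_t|<L$, and arbitrary outcomes of level $J$ afterwards.

Couple the two games by using the same randomness. If none of the three events occurs, induction on $t$ shows that the games coincide: no door opens, and no cache of the learner contains the current item. The learner then loses at least $1/2$ in every round.

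On the same event, the sets $S_t$ are nested and have fewer than $L$ elements. So at most $L$ distinct items occur, and they form a cache. The action with this cache and $\eta=0$ loses $1/2-\gamma$ in every round. Hence $\mathrm{Reg}_T\ge\gamma T$ with probability at least $0.85$. On every trajectory $\mathrm{Reg}_T\ge-\gamma T$, which gives the claim. ∎

**Lemma D.3.** With a single level $(\gamma,K,L)$ and $\kappa\le\beta$, we have $\dim_\beta(\mathcal A)\le L$.

*Proof.* The $\eta$ terms of two losses differ by less than $\beta$. So, at any node of a shattered tree, the actions going left hold the node's item in their cache and those going right do not. The items on the leftmost path are therefore distinct, and they all belong to one cache. ∎

**Proof of Theorem 3.3.** For (a), take the levels $(2^{-j},4^j,4^j)$ for $j\ge1$. Then $\rho=1$, and Lemma D.1 gives pseudo-regret at most $4\sqrt n$. Given $T$, take the smallest $j$ with $16^j\ge20T$. Then $2^{-j}\ge(320T)^{-1/4}$, and Lemma D.2 gives expected regret $\Omega(T^{3/4})$.

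For (b), take $\kappa=\min\{\beta,1/2\}$ and the single level

$$L=\min\{D,\lfloor\sqrt T\rfloor\},\qquad K=\lceil20T/L\rceil,\qquad\gamma=\min\Big\{\frac12,\ \frac d{4K^{1-\alpha}}\Big\}.$$

Lemma D.3 bounds the dimension by $D$.

For $n\le K$, any fixed action with $\eta=0$ has regret at most $\gamma n\le\gamma K^{1-\alpha}n^\alpha$. For $n\ge K$, Lemma D.1 gives pseudo-regret at most $4\gamma\sqrt{Kn}\le4\gamma K^{1-\alpha}n^\alpha$. Both bounds are at most $dn^\alpha$, so Assumption 2.1 holds at every horizon.

Finally, $K\le21T/L$ and $L\ge\frac12\min\{D,\sqrt T\}$ give $\gamma T\ge M/26$. Lemma D.2 completes the proof. ∎

**Proof of Proposition 3.5.** Use the single level $(1/2,1,1)$ and $\kappa=\min\{\beta,1/2\}$, with one change to the construction. The item is now the secret alone, and the locked set $S$ is a separate component of the outcome, with $|S|\le T$. A cache is then a single secret, and Lemma D.3 is unchanged.

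An oblivious adversary locks at most $nT$ doors over $n$ rounds, and they are fixed in advance. Let the learner of Lemma D.1 draw its door from $\lceil n^2T/\chi\rceil$ integers larger than $n$. The probability that its door is ever locked is at most $\chi/n$. The rest of that proof applies with $\rho=1/2$ and gives expected regret at most $2\sqrt n$.

The adaptive adversary of Lemma D.2 can now lock every door whose key has been delivered, so event 1 is not needed. With probability at least $0.9$, the learner loses at least $1/2$ in every round. The action with cache $\{\theta\}$ and $\eta=0$ always loses $0$, and $\theta$ is drawn before play. By averaging, some fixed $\theta$ gives pseudo-regret at least $0.45\,T$. ∎
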